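# Homomorphisms and Functional Transducers Are Learnable in Fixed-Parameter Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A student is shown arbitrary words over an alphabet of $n$ letters and must predict their images under an unknown homomorphism. Itai gave an algorithm whose error bound and running time are polynomials of degree $n$. It is shown that the degree can be made independent of $n$. A deterministic student learns every homomorphism of size $s$ within $(\log s)^{2^{O(n)}}$ errors, however long the examples are. It spends time $2^{2^{O(n)}}\|E\|^{O(1)}$ per round, where $\|E\|$ is the length of the training sequence.

The same bounds hold for transducers of unknown structure that have at most $n$ transitions and $n$ input letters, and assign at most one output to each input. Unless FPT = W[1], no deterministic student whose hypotheses are homomorphisms achieves these bounds.

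## 1 Introduction

A learner of morphology sees pairs such as FRIEND+LY+NESS and *friendliness*, but is not told which part of the second word comes from which letter of the first. Itai [7] formalized this task. The transformation is a finite state transducer, as in Koskenniemi's Two Level Morphology [8], and success is measured by the number of wrong predictions, as in Littlestone's model [9].

The missing alignment is an obstacle already for a homomorphism, which has a single state. For a one letter output alphabet, Itai showed that linear algebra suffices. For larger output alphabets his algorithm searches through the possible lengths of the $n$ letter images. On a training sequence $E$ with examples of length at most $k$, it makes $O(k^n)$ errors and takes time $O(\|E\|k^n)$. A majority vote reduces the errors to $O(n\log k)$, but does not shorten the search. He singled out larger output alphabets, and tractable classes of transformations, for further work.

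Later results suggest that the search is unavoidable. Finding a homomorphism that agrees with given examples is W[1]-hard in the parameter $n$ [5] (see also [14]). The efficient algorithms known to us need favorable data: a characteristic sample [4, 12], a sample closed under subterms, or the right to ask questions [11].

We show that prediction is nevertheless fixed-parameter tractable, with no assumption on the homomorphism or on the examples. For each fixed $n$, the number of errors is polylogarithmic in the size of the target, and the time is a polynomial whose degree does not depend on $n$. The result extends to functional transducers, with the number of transitions as the parameter. To our knowledge, no such bound was known for arbitrary training sequences, even with one state and two output letters.

The student guesses each of the $n$ lengths only up to a factor of about $1+k^{-1/n}$, which leaves about $k$ guesses in all. A guess this coarse does not align the words. It does make certain numerical statistics of the output nearly linear functions of polylogarithmically many unknowns, so these statistics can be learned by regression. We then recover the output from its predicted statistics, even when some of them are missing.

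The statistics follow a scheme that Burudgunte, Valiant and Wang [2] introduced for trace reconstruction (see [13] for a quasipolynomial time algorithm for that problem). We take three ideas from [2]: to move outward from the first unknown position through a sequence of scales, to form nearly shift invariant products at each scale, and to use the fact that a sequence with an abrupt start cannot have a mostly negligible Fourier transform. Recovering phases from such products is a familiar method in signal processing [1], and recovering a word letter by letter by linear programming goes back to [6]. The new steps are the linearization for unknown homomorphisms, and a polynomial time decoder for these statistics that tolerates missing values. All the estimates are proved below.

Section 2 fixes the model. Section 3 treats homomorphisms, Section 4 treats transducers, and Section 5 lists what remains open.

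## 2 The Model

### 2.1 Transducers and Homomorphisms

A *transducer* has finitely many states, an initial state, and finitely many transitions. Each transition leads from a state to a state, reads one letter of the input alphabet $\Sigma$, and writes a word, possibly empty, over the output alphabet $\Gamma$. The transducer transforms $v$ to $w$ if some path from the initial state reads $v$ and writes $w$. One may also require the path to end in a given set of accepting states. The transducer is *functional* if no input has two outputs. Every deterministic transducer is functional.

A *homomorphism* $h$ assigns a word $h(c)\in\Gamma^*$ to each $c\in\Sigma$, and $h(v)$ is the concatenation of the images of the letters of $v$.

We code the letters of $\Gamma$ by binary blocks of equal length, and so assume that $|\Gamma|=2$. The *size* $s$ of a target is the number of bits in its description, taken to be at least 4. Logarithms are to base 2.

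### 2.2 The Bounded Error Model

The teacher fixes a target. In each round it chooses an input, the student predicts the output (or that there is none), and the true answer is revealed. The inputs may depend on everything that has happened before. We count the errors over all rounds. The time of a round is measured against $\|E\|$, the bit length of the training sequence up to and including that round.

We use the *weighted majority* rule of Littlestone and Warmuth [10]. There are $J$ experts, each of which proposes an answer or abstains. All weights start at 1, and the student gives an answer of greatest total weight. After an error it halves the weights of all the experts that did not propose the true answer, which removes at least a quarter of the total weight. Hence, if some expert errs or abstains at most $b$ times, the student makes at most $3(b+\log J)$ errors.

## 3 Learning Homomorphisms

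**Theorem 1:** *There is a deterministic student that, given $n=|\Sigma|$, learns every homomorphism of size $s$ within $(\log s)^{2^{O(n)}}$ errors. It need not know $s$. Each round takes time $2^{2^{O(n)}}\|E\|^{O(1)}$, even if no homomorphism agrees with the examples. All implied constants are absolute.*

Until the second half of Section 3.4, we fix a power of two $K\ge4$ and assume that all inputs, outputs and letter images have length at most $K$. We write the two output letters as the numbers $1/2$ and $1$, and put $w_y=0$ when $y$ is not a position of $w$. Let

$$r=4^n,\qquad M=K^r,\qquad g=\lceil K^{1/n}\rceil,$$

$$\lambda_0=Cr\log K,\qquad \lambda_{\ell+1}=\lambda_\ell^8,\qquad \Lambda=\lambda_n,\qquad \beta=\Lambda^{-2},$$

$$R_\ell=g^\ell/\lambda_0,\qquad N_{\ell+1}=g\lambda_\ell^7,\qquad \eta_{\ell+1}=1/(\lambda_\ell^6R_{\ell+1}).$$

At *level* $\ell=0,\dots,n$ we look at distances of order $R_\ell$, with accuracy $e^{-\lambda_\ell}$. The integer $C$ is an absolute constant, large enough for the comparisons between powers and exponentials of the $\lambda_\ell$ made below. In particular,

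$$4M\le e^{\lambda_0},\qquad N_{\ell+1}\le e^{\lambda_\ell},\qquad \Lambda\ge(Cr)^8 .$$

Note that $\Lambda^{O(nr)}=(\log K)^{2^{O(n)}}$. The letter $i$ always denotes the imaginary unit. Irrational numbers are computed to $(K\Lambda)^{O(1)}$ bits, and the estimates leave room for this rounding.

### 3.1 Statistics of a Word

A *query* with parameter $N$ is a formal product, in variables $u_1,\dots,u_{11N}$ and their conjugates, from one of four families:

1. $u_a\bar u_a$, for $a\le 11N$.
2. $u_{a+1}\bar u_a$, for $a\le10N$.
3. $u_{a+t}\bar u_a\bar u_{b+t}u_b$, for $a,b\le10N$ and $t\le N$.
4. $u_{a+t}\bar u_a\bar u_t$, for $a\le10N$ and $t\le N$.

Each family has total *weight* $1/4$. In family 3 the weight of a query is proportional to $1/t$, and in the other families it is uniform.

Let a query have $m$ factors, with indices $a_1,\dots,a_m$ and signs $\sigma_1,\dots,\sigma_m$, where the sign $-1$ marks a conjugate. Its *excess* $\kappa=\sum_j\sigma_ja_j$ is 0 or 1. We write $[z]^{1}=z$ and $[z]^{-1}=\bar z$.

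A *statistic of level* $\ell$ is a sequence $\theta=(q_1,\dots,q_\ell)$, where $q_j$ is a query with parameter $N_j$. Its weight is the product of the weights of its queries, so the weights at each level sum to 1. There are at most $K^3\Lambda^{O(n)}$ statistics in all.

Fix a word $w$ and a position $p$ with $1\le p\le K+1$. We attach to each statistic a finitely supported function on the real line. For the empty statistic, $F_\emptyset(y)=w_{p+y}$. If $\theta$ has level $\ell$ and $q$ is a query with parameter $N_{\ell+1}$, then

$$F_{\theta q}(y)=\sum_{y_1+\dots+y_m=my}\ \prod_{j=1}^m\left[F_\theta(y_j)\,e^{-ia_j\eta_{\ell+1}(y_j-y)}\right]^{\sigma_j}e^{-(y_j-y)^2/R_{\ell+1}^2}.\tag{1}$$

The *value* of a statistic $\theta$ of level $\ell$ is

$$T_\theta(w,p)=\sum_yF_\theta(y)\,e^{-my^2/R_\ell^2}\,e^{-i\kappa\eta_\ell y},\tag{2}$$

where $m$ and $\kappa$ belong to its last query. For the empty statistic we take $m=1$ and omit the last factor.

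Unfolding (1) gives a tree with at most $r$ leaves, in which a node of level $j$ has one child for each factor of $q_j$. A *placement* puts each leaf on a position of $w$, and each inner node at the mean of its children. There are at most $M$ placements. An edge has the level of its upper end. An edge of level $j$ whose ends differ by $x$ carries a factor $e^{-x^2/R_j^2}e^{\pm ia\eta_jx}$, where the sign and the index $a\le11N_j$ depend only on the edge.

The *contribution* of a placement is the product of these factors and of the letters under the leaves. Then $F_\theta(y)$ is the total contribution of the placements whose root is at $p+y$. Thus $F_\theta$ is supported on a known grid of $O(rK)$ points in $[-K,K]$. Given $w$, formulas (1) and (2) yield $T_\theta(w,p)$ in time $(K\Lambda)^{O(1)}$.

**Lemma 1:** *(a) Let $\theta$ have level $\ell<n$, and put*

$$u_a=\sum_yF_\theta(y)\,e^{-y^2/R_{\ell+1}^2}\,e^{-ia\eta_{\ell+1}y}.\tag{3}$$

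*Then $|u_a|\le M$, and $T_{\theta q}(w,p)$ is the product $q$ evaluated at these numbers.*

*(b) If a placement puts a node of level $\ell$ at distance $x$ from a leaf below it, then its contribution has modulus at most $e^{-x^2/(2R_\ell^2)}$.*

**Proof:** Every contribution has modulus at most 1, so $|u_a|\le M$. For the rest of (a), multiply out $q$, and use $\sum_jy_j^2=my^2+\sum_j(y_j-y)^2$, where $y$ is the mean of the $y_j$.

For (b), let $x_1,\dots,x_\ell$ be the lengths of the edges from the leaf to the node. By Cauchy–Schwarz, $x^2\le(\sum_j x_j^2/R_j^2)(\sum_j R_j^2)$. The last sum is at most $2R_\ell^2$, since $g\ge2$. □

### 3.2 Predicting the Statistics

A *guess* assigns to each $c\in\Sigma$ a number $\hat x_c\le K$ that is either 0 or one of $1,\ 1+1/g,\ (1+1/g)^2,\dots$. The homomorphism $h$ *fits* the guess if for every $c$

$$|h(c)|=(1+\epsilon_c)\hat x_c\quad\text{with}\quad0\le\epsilon_c\le1/g .$$

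Every $h$ fits some guess. The number of guesses is at most $(2g\log K)^n\le K(4\log K)^n$.

**Lemma 2:** *Fix a guess and a statistic $\theta$ of level $n$. There is a map $\phi(v,p)\in\mathbb C^d$, with $d=\Lambda^{O(nr)}$ and computable in time $K^{O(1)}\Lambda^{O(nr)}$, that has the following property. For every $h$ that fits the guess there is $\psi\in\mathbb C^d$ such that*

$$|T_\theta(h(v),p)-\psi\cdot\phi(v,p)|\le e^{-4\Lambda}$$

*whenever $|v|,|h(v)|\le K$ and $1\le p\le K+1$. Both vectors have Euclidean norm at most $e^{\Lambda^4}$.*

**Proof:** We write $T_\theta$ as a sum over placements, and measure positions from the beginning of $h(v)$. We regard the factor that (2) attaches to the root as belonging to one more edge, of level $n$, from the root to $p$. There are then at most $2r$ edges.

*Rescaling the gaps.* Rank the leaves by position, breaking ties by a fixed numbering. Let their positions be $y_1\le y_2\le\dots$, and put $y_0=0$. Put $\rho_1=R_n$. For $j\ge2$ put $\rho_j=R_\ell$, where $\ell$ is the least level of a node that has below it both a leaf of rank less than $j$ and a leaf of rank at least $j$. Let

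$$z_0=p/R_n,\qquad z_j=(y_j-y_{j-1})/\rho_j .$$

Every node lies at the mean of the leaves below it. Hence the difference between the ends of a tree edge is a combination of the gaps $y_j-y_{j-1}$, with coefficients in $[-1,1]$. If the edge has level $\ell$, only gaps with $\rho_j\le R_\ell$ occur. So this difference, divided by $R_\ell$, is a linear form in the $z_j$ with coefficients in $[-1,1]$. The same holds for the added edge. Also $11N_\ell\eta_\ell R_\ell\le11g\Lambda$.

Therefore the term of a placement is the product of the letters under its leaves, multiplied by

$$\exp\Big(-Q(z)-i\sum_{j\ge0}\omega_jz_j\Big).\tag{4}$$

Here $Q$ is a sum of at most $2r+3$ squares of such forms, and the $\omega_j$ are real, with $|\omega_j|\le22rg\Lambda$. The quantities $\rho_j$, $\omega_j$ and $Q$ depend only on $\theta$ and the ranking.

We have $z_0,z_1\le2\lambda_0\le\Lambda$. If $z_j>\Lambda$ for some $j\ge2$, then the node that defines $\rho_j$ is more than $\Lambda\rho_j/2$ away from one of its leaves. By Lemma 1(b), the term then has modulus at most $e^{-\Lambda^2/8}$.

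*Separating $v$ from $h$.* Each leaf lies in the image of one occurrence of a letter in $v$. This divides the ranked leaves into consecutive groups. The *type* of a placement consists of the ranking, the division into groups, and the input letter of each group. There are at most $r!\,(2n)^r$ types.

A placement of a given type is specified by two independent choices. The first is an increasing sequence of occurrences in $v$ that carry the prescribed letters. The second is the offset of each leaf inside the image of its letter. The admissible offsets, and the output letters found there, depend only on $h$ and the type. Each choice has at most $M$ possibilities.

For $j\ge1$ we have

$$y_j-y_{j-1}=\alpha_j+\sum_cn_{j,c}\,|h(c)|.$$

Here $n_{j,c}$ counts the letters $c$ of $v$ strictly between the occurrences that hold leaves $j-1$ and $j$. For $j=1$ it counts those before the first occurrence. The remainder $\alpha_j\ge0$ depends only on $h$, the type and the offsets. Put $\nu_{j,c}=n_{j,c}\hat x_c/\rho_j$ and $\nu_j=\sum_c\nu_{j,c}$. These numbers do not depend on $h$, and

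$$z_j=\alpha_j/\rho_j+\nu_j+\sum_c\epsilon_c\nu_{j,c}.\tag{5}$$

Discard the offsets for which some $\alpha_j/\rho_j>\Lambda$, and the sequences of occurrences for which some $\nu_j>\Lambda$. This changes $T_\theta$ by at most $Me^{-\Lambda^2/8}$, and the two choices remain independent.

*Expanding.* By (5), expression (4) equals

$$\exp\Big(-i\sum_{j\ge1}\omega_j\alpha_j/\rho_j\Big)\cdot\exp\Big(-i\omega_0z_0-i\sum_{j\ge1}\omega_j\nu_j\Big)\cdot e^{-G},\tag{6}$$

where

$$G=Q(z)+i\sum_{j,c}\omega_j\epsilon_c\nu_{j,c}.$$

Fix $h$ and the offsets. Then $G$ is a polynomial of degree at most 2 in the variables $z_0/\Lambda$ and $\nu_{j,c}/\Lambda$. There are at most $nr+1$ of them, and all lie in $[0,1]$. The accuracy of the guess cancels the large factor $g$ in the frequencies: $|\omega_j\epsilon_c|\le22r\Lambda$. So the moduli of the coefficients of $G$ sum to $O(n^2r^3\Lambda^2)$, which is at most $\Lambda^3$.

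Replace $e^{-G}$ by $\sum_{k\le\Lambda^4}(-G)^k/k!$. The error is at most $e^{-\Lambda^4}$. The new polynomial has degree at most $2\Lambda^4$, and its coefficients have modulus at most $e^{\Lambda^3}$.

The vectors have one coordinate for each type and each monomial of degree at most $2\Lambda^4$:

- The coordinate of $\phi$ is the sum, over the remaining sequences of occurrences, of the monomial times the middle factor of (6).
- The coordinate of $\psi$ is the sum, over the remaining offsets, of the coefficient of the monomial times the first factor of (6) times the letters under the leaves.

The total error is at most $M(e^{-\Lambda^2/8}+e^{-\Lambda^4})\le e^{-4\Lambda}$. The dimension satisfies

$$d\le r!\,(2n)^r(2\Lambda^4+1)^{nr+1}=\Lambda^{O(nr)},$$

and in particular $d\le e^\Lambda$. The coordinates of $\phi$ and $\psi$ are bounded by $M$ and $Me^{\Lambda^3}$, which gives the bounds on the norms.

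Finally, each summand of a coordinate of $\phi$, including the conditions $\nu_j\le\Lambda$, is a product of factors that involve at most two consecutive occurrences. So the coordinate can be computed by dynamic programming along $v$. □

The next lemma is a standard form of regression with abstentions; compare [15].

**Lemma 3:** *For each guess and each statistic $\theta$ of level $n$ there is a predictor that, given $(v,p)$, either abstains or returns a number. After abstaining it may be told the output, and it then stores the example. It stores at most $L=\Lambda^{O(nr)}$ examples, and each call takes time $K^{O(1)}\Lambda^{O(nr)}$. If the target $h$ fits the guess, every returned number is within $e^{-\Lambda}$ of $T_\theta(h(v),p)$.*

**Proof:** Round the vectors $\phi$ and the values $T_\theta$ so finely that Lemma 2 still holds with error $\varepsilon=e^{-3\Lambda}$. Let $(\phi_j,T_j)$ be the stored vectors and values. Put

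$$\gamma=2^{-4\Lambda^4},\qquad H=\gamma I+\sum_j\phi_j\phi_j^* .$$

On a new vector $\phi$, abstain if $\phi^*H^{-1}\phi>1$. Otherwise return $\sum_ja_jT_j$, where $a_j=\phi_j^*H^{-1}\phi$.

Storing an example multiplies $\det H$ by $1+\phi^*H^{-1}\phi>2$. After $L$ examples, therefore,

$$2^L\le\big(1+2Le^{2\Lambda^4}/\gamma\big)^d ,$$

so $L=O(d\Lambda^4)$.

When the predictor answers, we have

$$\phi=\sum_ja_j\phi_j+\gamma H^{-1}\phi,\qquad\sum_j|a_j|^2+\gamma\|H^{-1}\phi\|^2=\phi^*H^{-1}\phi\le1 .$$

Multiplying the first identity by $\psi$ shows that the error is at most $\sqrt L\,\varepsilon+\sqrt\gamma\,e^{\Lambda^4}+\varepsilon\le e^{-\Lambda}$. □

### 3.3 Recovering the Word

We descend from level $n$ to level 0. In the next two lemmas $\ell<n$ is fixed, and

$$\lambda=\lambda_\ell,\qquad N=N_{\ell+1}=g\lambda^7,\qquad\delta=e^{-\lambda^7}.$$

The first lemma recovers some of the numbers (3) from their products. The second shows that any sufficiently large set of them is enough.

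**Lemma 4:** *Let $u_1,\dots,u_{11N}$ be complex numbers of modulus at most $M$. Suppose that the values of all queries, outside a missing set of weight at most $\beta$, are given within $e^{-\lambda^8}$. Then in time $(K\Lambda)^{O(1)}$ one can find at least $N/10$ indices $a$, together with estimates of these $u_a$ within $\delta$.*

**Proof:** In each of families 1, 2 and 4, the missing fraction is at most $4\beta\le10^{-4}$. Let $f_t$ be the missing fraction among the queries of family 3 with a given $t$. Since $\sum_{t\le N}1/t\le2\lambda$, we have $\sum_tf_t/t\le8\lambda\beta\le10^{-4}$. Call $t$ *sound* if $f_t\le1/50$. Then, for every $k\le N$,

$$\text{at most }k/200\text{ of the numbers }1,\dots,k\text{ are unsound.}\tag{7}$$

An index $a$ for which $u_a\bar u_a$ is given is *small* if the given value has modulus at most $\delta^2/2$, and *large* otherwise. A small index has $|u_a|\le\delta$, and a large one has $|u_a|\ge\delta/2$. If at least $N/10$ indices are small, return them with the estimate 0. So assume otherwise. Then all but at most $N/5$ indices are large.

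Put $Y_t(a)=u_{a+t}\bar u_a$, so that the queries of family 3 are $Y_t(a)\overline{Y_t(b)}$. Let $t$ be sound. For at least $9.6N$ indices $a\le10N$, both $a$ and $a+t$ are large. At most $2N^2$ pairs $(a,b)$ are missing, so one of these indices, $a_t$, is missing with at most $N/4$ values of $b$. Let $I_t$ be the set of $b\le10N$ such that $b$ and $b+t$ are large and $Y_t(a_t)\overline{Y_t(b)}$ is given. Then $|I_t|\ge9N$.

If all the indices of a given query are large, its argument is known within $\alpha=40e^{-\lambda^8}\delta^{-4}$, modulo $2\pi$. So an estimate of $\arg Y_t(b)$ for one $b\in I_t$ yields estimates for all $b\in I_t$, with an added error of at most $2\alpha$. By induction on the sound $t$, we compute all these arguments within $(5t-2)\alpha$.

By (7), $t=1$ is sound. Family 2 gives $Y_1(b)$ for some $b\in I_1$, so the error is at most $3\alpha$.

Let $t\ge2$ be sound. By (7) we can write $t=t'+t''$ with $t'$ and $t''$ sound. At least $6N$ indices $b\in I_t\cap I_{t'}$ have $b+t'\in I_{t''}$. For any of them,

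$$\arg Y_t(b)=\arg Y_{t'}(b)+\arg Y_{t''}(b+t').$$

The error for $t$ is thus at most $(5t'-2)\alpha+(5t''-2)\alpha+2\alpha=(5t-2)\alpha$.

Now take the $t\le N$ that are sound and large, and for which family 4 gives $Y_t(b)\bar u_t$ for some $b\in I_t$. These three conditions exclude at most $N/200$, $N/5$ and $N/9000$ values. For each remaining $t$ we obtain $\arg u_t$ within $5N\alpha$, and family 1 gives $|u_t|$ within $e^{-\lambda^8/2}$. As $M,N\le e^\lambda$, this determines $u_t$ within $\delta$. □

For a finitely supported function $\Delta:\mathbb R\to\mathbb C$, let

$$\|\Delta\|_*=\sum_y|\Delta(y)|\,e^{\min(y,0)^2/2},\qquad D(\zeta)=\sum_y\Delta(y)\,e^{-y^2/g^2}e^{-\zeta y}.$$

A bound on $\|\Delta\|_*$ forces $\Delta$ to decay quickly to the left of 0.

**Lemma 5:** *Let $\eta=1/(g\lambda^6)$. Suppose that $\|\Delta\|_*\le e^\lambda$, and that $|D(ia\eta)|\le9\delta$ for all $a$ in a set $A\subseteq\{1,\dots,11N\}$ with $|A|\ge N/10$. Then for $1\le m\le4$ and $|\xi|\le1$,*

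$$\Big|\sum_y\Delta(y)\,e^{-my^2-i\xi y}\Big|\le e^{-2\lambda}.$$

**Proof:** Let $D_1$ be the part of $D$ that comes from $y\ge-\lambda^4$. For $0\le\operatorname{Re}\zeta\le1$,

$$|D(\zeta)-D_1(\zeta)|\le e^{\lambda+\lambda^4-\lambda^8/2}\le\delta .$$

Put $f(\zeta)=e^{-\lambda^4\zeta}D_1(\zeta-1/g)$. Since $y/g-y^2/g^2\le1/4$, this entire function satisfies $|f|\le2e^\lambda$ on the half plane $\operatorname{Re}\zeta\ge0$. At the points $z_a=1/g+ia\eta$, $a\in A$, it satisfies $|f(z_a)|\le10\delta$.

Fix $z=1+1/g+i\tau$ with $|\tau|\le2\lambda$, and let

$$B(\zeta)=\prod_{a\in A}\frac{\zeta-z_a}{\zeta+\bar z_a},\qquad P(\zeta)=\frac{2\operatorname{Re}z}{(\zeta-z)(\zeta+\bar z)}.$$

On the imaginary axis $|B|=1$, and $|P|$ has integral $2\pi$. In the right half plane $fP/B$ decays like $|\zeta|^{-2}$, and its residue at $z$ is $f(z)/B(z)$. The residue theorem gives

$$|f(z)|\le|B(z)|\Big(2e^\lambda+\sum_{a\in A}\frac{|f(z_a)|\,|P(z_a)|}{|B'(z_a)|}\Big).\tag{8}$$

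We bound the quantities in (8). Since $a\eta\le11\lambda$, we have $|z+\bar z_a|^2\le200\lambda^2$, and so

$$\Big|\frac{z-z_a}{z+\bar z_a}\Big|^2=1-\frac{4\operatorname{Re}z\operatorname{Re}z_a}{|z+\bar z_a|^2}\le1-\frac1{50g\lambda^2}.$$

Hence $|B(z)|\le e^{-\lambda^5/1000}$. Next, $|P(z_a)|\le2$. Finally, each distance $|a-b|$ occurs for at most two $b\in A$, so the product formula for $\sinh$ gives

$$|B'(z_a)|=\frac g2\prod_{b\in A\setminus\{a\}}\Big(1+\frac{4\lambda^{12}}{(a-b)^2}\Big)^{-1/2}\ge\frac{2\pi\lambda^6}{\sinh(2\pi\lambda^6)}\ge e^{-7\lambda^6}.$$

The sum in (8) is therefore at most $220N\delta e^{7\lambda^6}\le1$, and $|f(z)|\le e^{-\lambda^5/2000}$. Returning to $D$, we obtain

$$|D(1+i\tau)|\le e^{2\lambda^4}|f(z)|+\delta\le e^{-\lambda^4}\qquad(|\tau|\le2\lambda).$$

For all other real $\tau$, the bound on $\|\Delta\|_*$ gives $|D(1+i\tau)|\le2e^\lambda$.

Let $\mu=m-g^{-2}\in[3/4,4]$. The Fourier formula for a Gaussian, with the contour shifted, is

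$$e^{-\mu y^2}=\int_{-\infty}^\infty W(t)\,e^{-(1+it)y}\,dt,\qquad W(t)=\frac{e^{(1+it)^2/(4\mu)}}{\sqrt{4\pi\mu}},$$

and $|W(t)|\le e^{-t^2/16}$. The sum in the lemma thus equals $\int W(t)D(1+i(t+\xi))\,dt$. The range $|t|\le\lambda$ contributes $O(e^{-\lambda^4})$, and the rest contributes $O(e^{\lambda-\lambda^2/16})$. □

**Lemma 6:** *Let $|w|\le K$ and $1\le p\le|w|+1$. Suppose that we are given the prefix $w^\circ=w_1\cdots w_{p-1}$, and estimates of $T_\theta(w,p)$ within $e^{-\Lambda}$ for all statistics of level $n$ outside a set of weight at most $\beta^n$. Then $w_p$ can be computed in time $K^{O(1)}\Lambda^{O(n)}$.*

**Proof:** Call a statistic of level $n$ *available* if its estimate is given. Call $\theta$ of lower level available if the queries $q$ for which $\theta q$ is unavailable have weight at most $\beta$. The empty statistic is available. Otherwise, by induction on $\ell\ge1$, the unavailable statistics of level $\ell$ would have weight greater than $\beta^\ell$, which is false for $\ell=n$.

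By downward induction on $\ell$, we compute $T_\theta(w,p)$ within $e^{-\lambda_\ell}$ for every available $\theta$ of level $\ell$. Let $\ell<n$. Lemmas 1(a) and 4 give a set $A$ of at least $N/10$ indices, and estimates $\tilde u_a$, within $\delta$, of the numbers (3) for $a\in A$. From $w^\circ$ we compute the corresponding function $F_\theta^\circ$, the numbers $u_a^\circ$, and $T_\theta(w^\circ,p)$.

Put $\Delta(y)=F_\theta(R_\ell y)-F_\theta^\circ(R_\ell y)$. This function collects the placements that have a leaf at or to the right of $p$. Lemma 1(b), applied to the root, gives $\|\Delta\|_*\le M$. In the notation of Lemma 5,

$$D(ia\eta)=u_a-u_a^\circ,\qquad T_\theta(w,p)-T_\theta(w^\circ,p)=\sum_y\Delta(y)\,e^{-my^2-i\xi y},\tag{9}$$

where $\xi=\kappa\eta_\ell R_\ell\in[0,1]$, and $\xi=0$ at level 0.

By linear programming, find a function $\Delta'$ on the same grid, with transform $D'$, such that:

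1. $\sum_y\big(|\operatorname{Re}\Delta'(y)|+|\operatorname{Im}\Delta'(y)|\big)\,e^{\min(y,0)^2/2}\le2M$.
2. For $a\in A$, the real and imaginary parts of $D'(ia\eta)-(\tilde u_a-u_a^\circ)$ lie in $[-2\delta,2\delta]$.

The function $\Delta$ satisfies both conditions with room for rounding, so the program is feasible. Its size is $(K\Lambda)^{O(1)}$ bits. The difference $\Delta-\Delta'$ satisfies the hypotheses of Lemma 5. Hence using $\Delta'$ in place of $\Delta$ in (9) gives $T_\theta(w,p)$ within $e^{-\lambda_\ell}$.

This step is done at most once for each statistic, which gives the time bound. At level 0 we have $|T_\emptyset(w,p)-w_p|\le Ke^{-\lambda_0^2}$. Rounding the estimate to the nearest of $0$, $1/2$ and $1$ yields $w_p$. □

### 3.4 The Student

**Proof of Theorem 1:** We first build a student $S_K$ for words of length at most $K$. It has one expert for each guess, and each expert runs the predictors of Lemma 3 for all the statistics of level $n$.

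Given $v$, an expert calls its predictors on $(v,p)$ for $p=1,\dots,K+1$. There are two cases.

- For some $p$, the predictors that abstain have total weight greater than $\beta^n$. Then the expert abstains. When the output is revealed, these predictors store the example, for one such $p$.
- Otherwise, the expert applies Lemma 6 for $p=1,2,\dots$ until it obtains the value 0, and proposes the word found. If the procedure breaks down or exceeds its time bound, the expert abstains.

Consider an expert whose guess fits the target. By Lemmas 3 and 6, in the second case it always proposes $h(v)$. In the first case, the weighted average number of examples stored by its predictors grows by more than $\beta^n$. This average never exceeds $L$, so the first case occurs at most $L\beta^{-n}=\Lambda^{O(nr)}$ times.

The student $S_K$ combines its at most $K(4\log K)^n$ experts by weighted majority. It makes $(\log K)^{2^{O(n)}}$ errors, and its experts take time $K^{O(1)}(\log K)^{2^{O(n)}}$ per round. Since $(\log K)^t\le(2t)^tK$ for $t\ge1$, this time is $2^{2^{O(n)}}K^{O(1)}$. The time bound holds for arbitrary data.

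It remains to remove $K$. In each round, let $K\ge4$ be the least power of two that bounds the lengths of all the words seen so far, including the present input. As in [7], call a vector of $n$ lengths *consistent* if some homomorphism with these image lengths agrees with all the past examples. This is tested by cutting the outputs at the prescribed places. A consistent vector determines the image of every letter that has occurred in a past example.

The student looks for the least power of two $t\le K^{1/n}$ such that some consistent vector has all its entries at most $t$. There are at most $2^nK$ vectors to test.

If $t$ exists, the student follows the plurality of the consistent vectors with entries at most $t$. It answers arbitrarily if the input contains a new letter, which happens at most $n$ times. The true vector is consistent, so $t<2s$. Every other error removes at least half of the consistent vectors with entries at most $t$. Summing over the possible $t$, these rounds cause $O(n\log^2s)$ errors.

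If $t$ does not exist, then $K<(2s)^n$, and the student hands the round to $S_K$. Should the output turn out to be longer than $K$, then $S_K$ is never used again, at the cost of one error. In the other rounds of $S_K$, letters with images longer than $K$ do not occur. We may regard their images as empty, so the analysis of $S_K$ applies.

At most $n\log(2s)$ values of $K$ are used in this way, and each has $\log K\le n\log(2s)$. The total number of errors is therefore $(\log s)^{2^{O(n)}}$. Since $K=O(\|E\|)$, the time bound follows. □

### 3.5 Learning with Homomorphisms as Hypotheses

Call a student *proper* if it writes down a homomorphism before each round, and answers by applying it. The next theorem is a consequence of the known hardness of consistency [5]. We include a short reduction.

**Theorem 2:** *Unless FPT = W[1], no deterministic proper student learns homomorphisms into a two letter alphabet with $f(n)s^{O(1)}$ errors and time $f(n)\|E\|^{O(1)}$ per round, for any computable $f$.*

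**Proof:** We reduce from CLIQUE, which is W[1]-complete in the parameter $k$ [3]:

INPUT: A graph on $\{1,\dots,V\}$ and an integer $k\ge2$.

QUESTION: Are there $k$ pairwise adjacent vertices?

Let $\Gamma=\{a,b\}$. Let $w$ be $bb$ followed by one block $a^tba^{t'}bb$ for each edge $\{t,t'\}$ with $t<t'$. The input letters are $c$, the letters $X_j,X'_j$ for $j\le k$, and the letters $Y_{jl},Z_{jl}$ for $j<l\le k$. Thus $n=O(k^2)$. The examples are

$$(c,\ b),\qquad(X_jX'_j,\ a^V),\qquad(Y_{jl}\,cc\,X_j\,c\,X_l\,cc\,Z_{jl},\ w).$$

A consistent homomorphism has $h(X_j)=a^{t_j}$ for some $t_j$. As $bbb$ does not occur in $w$, the last examples force every $\{t_j,t_l\}$ to be an edge. Conversely, a clique listed in increasing order gives a consistent homomorphism of polynomial size.

Run the proper student, always presenting an example on which its hypothesis fails. If a clique exists, the student reaches a consistent hypothesis within its error and time bounds. If none exists, it never does. This decides CLIQUE in fixed-parameter time. □

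### 3.6 Discussion

Theorems 1 and 2 are compatible because the student of Theorem 1 does not have to explain the examples. Its regressions treat the coordinates of $\psi$ as free unknowns, and never ask whether they come from a homomorphism. When the past examples determine an answer only through a hard computation, the student may err and be told the answer. Lemmas 2 and 3 limit how often this happens.

Itai observed this exchange of examples for computation over a one letter output alphabet. The two theorems show that, in the parameterized sense, it holds over every output alphabet with at least two letters.

## 4 Learning Transducers

The output of a transducer is a homomorphic image of the path that it takes. This familiar observation (compare [11]) carries Theorem 1 over to transducers.

**Theorem 3:** *The following classes can be learned within $(\log s)^{2^{O(n)}}$ errors and in time $2^{2^{O(n)}}\|E\|^{O(1)}$ per round.*

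*(a) All functional transducers with at most $n$ transitions, over a given input alphabet of at most $n$ letters.*

*(b) The functional transducers obtained from a given transducer, of any size, by replacing the outputs of $n$ designated transitions with unknown words. Here the size of the given transducer is counted in $\|E\|$.*

**Proof:** (a) We may assume that every state is reachable, so that there are at most $n+1$ states. A *skeleton* is a transducer with its outputs removed. There are $2^{O(n\log(n+1))}$ skeletons. For each of them we form an expert, which runs a copy of the student of Theorem 1 with the transitions as its input letters.

Given $v$, the expert finds, in polynomial time, a path of its skeleton that accepts $v$. If there is none, it proposes that $v$ has no output. Otherwise it gives the path to its copy and proposes the answer. If the teacher reveals an output, it is passed on to the copy. If there is no output, the copy ignores the round.

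For the true skeleton, let $h$ map each transition to its output. Since the target is functional, $h$ maps every accepting path for $v$ to the output of $v$. So this expert makes $(\log s)^{2^{O(n)}}$ errors, and weighted majority gives the same bound for the student. The time bound of Theorem 1 holds for the wrong skeletons as well.

(b) The skeleton is known. Find an accepting path, if there is one. Replace each designated transition on it by a letter of its own, and every other transition by its known output. The result is a word over $n+2$ letters. The target output is its image under a fixed homomorphism, so Theorem 1 applies. □

Part (b) models a learner who knows most of a morphology, however large, and lacks the forms of a few affixes or stems.

## 5 Conclusions

Homomorphisms and functional transducers can be learned from arbitrary unaligned examples in fixed-parameter time. For a fixed number of letters and transitions, the number of errors is polylogarithmic in the size of the target.

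The dependence on $n$ is doubly exponential, so the algorithm is not practical, and we do not know whether a singly exponential dependence is possible. We have also not settled Itai's question of whether the number of errors can be bounded in terms of $n$ alone. Finally, our method does not cover transducers with several outputs per input, where the teacher's choice of path is hidden as well.
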